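\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short Proof That Minimizing Cost Is Hard \\ in Restless Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Restless Multi-Armed Bandits (RMABs) model an agent who controls many independent processes at once. Witter and Hellerstein introduced the problem of reaching a reward threshold in every time step at minimum cost, and proved that finding a bi-criteria approximation is PSPACE-hard. Their proof simulates a Turing machine with a protocol that copies information between processes and then validates the copy. We give a proof of under a page that needs no such protocol. When rewards are zero or one, a threshold of one is a logical OR, so each time step can check one clause of a quantified Boolean formula. The process for each variable stores only the time and one bit. The same observation gives a second short proof, directly from the definition of PSPACE, in which all transitions are deterministic. Both proofs work for every fixed discount factor and extend to unit costs.
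\end{abstract}

\section{Introduction}

Restless Multi-Armed Bandits (RMABs) are a standard model for dividing effort among processes that keep evolving when left alone \cite{Whi88}. In each time step, an agent chooses which of several Markov Decision Processes (MDPs) to play, pays for its choices, and collects rewards. The classical objective is to earn as much as possible within a budget.

In \cite{WH24}, Witter and Hellerstein exchange the roles of cost and reward: the agent must reach a reward threshold in every step and wants to spend as little as possible. Their main theorem says that this problem is PSPACE-hard, even if the agent may overspend by any constant factor and need only reach the threshold with any constant positive probability. Their reduction has one MDP for each tape cell of a Turing machine, and most of its length goes to three tasks.

\paragraph{Moving the Head}
The MDPs cannot read one another's states, so the agent has to carry the machine's state from cell to cell. Each MDP keeps a state with seven components, including two nested counters, and a copy phase forces the agent to deliver the state to the next cell.

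\paragraph{Excluding False Copies}
The agent could also write to the wrong cells. A validation phase prevents this with negative rewards that only the correct copy can offset.

\paragraph{Overcoming the Discount}
A halting computation is punished by a cost that arrives late. To preserve the approximation gap, the discount factor is tuned to a bound on the machine's running time, and the length of a warm up phase is tuned to the approximation factor.

\medskip
We show that the theorem can be proved without doing any of the three.

\subsection{Our Contributions}

The first contribution is a short proof of the theorem. If every reward is zero or one, then the total is at least one exactly when \emph{some} MDP pays. The reward constraint therefore evaluates a clause whose variables are held by different MDPs, and nothing has to be copied or validated. We use one MDP per variable of a quantified Boolean formula and one time step per clause. A false clause violates the constraint instead of adding to the cost. Since the constraint is not discounted, the instance does not depend on the discount factor or on either approximation parameter.

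The second contribution is an independent proof with deterministic transitions. The theorem does not assert determinism, but the instances in \cite{WH24} have this property and those in our first proof do not. The second proof starts from the definition of PSPACE and relies on no cited result. It needs no validation phase, because writing false information only adds to the agent's obligations. Finally, we extend both proofs to unit costs.

\subsection{Related Work}

\paragraph{Hardness of Restless Bandits}
In \cite{PT99}, the authors prove that the maximization problem is PSPACE-hard even with deterministic transitions. In \cite{GMS10}, the authors point out that the same proof rules out approximation. The closest work to ours is \cite{WH24}, which contains the only earlier proof we know for the minimization problem. We keep two of its ideas. One is a clock stored in every MDP, which \cite{WH24} credits to Papadimitriou and Tsitsiklis. The other is an extra MDP that makes the agent commit in the first step: our backup MDP is a three-state version of their special MDP.

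\paragraph{Quantifiers and Random Transitions}
Letting chance play the universal quantifiers is a classical technique \cite{Pap85}. It has been used to prove hardness for partially observed MDPs \cite{PT87} and for multi-environment MDPs \cite{VJJ23}. We apply it to fully observed MDPs that are linked only by the reward constraint.

\paragraph{Clauses That Repeat Over Time}
In \cite{Orl81}, the author shows that satisfiability becomes PSPACE-complete when the same clauses link each period to the next. Describing a deterministic computation by Horn implications is also standard \cite{JL76}, and temporal Horn formulas are studied in \cite{CL93}. Our second proof borrows these ideas and derives the encoding it needs.

\section{RMAB Definition and Notation}

We use the model of \cite{WH24} and write $[n]=\{1,\ldots,n\}$. An RMAB is a finite collection of independent MDPs, each given by explicit tables. MDP $i$ has a finite state set, an initial state, and two actions: $1$ (\emph{play}) and $0$ (\emph{passive}). Taking action $a$ in state $s$ yields reward $r_i(s,a)$, costs $c_i(a)\geq 0$, and moves the MDP to a new state. The reward and the new state may be random. In all our instances $c_i(0)=0$. Costs are \emph{binary} if every $c_i(1)\in\{0,1\}$ and \emph{unit} if every $c_i(1)=1$.

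A policy, or strategy, maps the joint state of the MDPs to an action for each of them. Let $s_i^{(t)}$ and $a_i^{(t)}$ be the state and action of MDP $i$ at step $t\geq 1$. For a discount factor $\beta\in(0,1)$, the cost of a policy is
\[
    \E\left[\sum_{t=1}^\infty \beta^{t-1}\sum_i c_i(a_i^{(t)})\right].
\]

\section{The Minimization Problem}

We recall the two problems posed in \cite{WH24}.

\begin{problem}[Exact Minimization]
Given a threshold $R$, call a policy \emph{feasible} if, with probability one, $\sum_i r_i(s_i^{(t)},a_i^{(t)})\geq R$ at every step $t$. Find a feasible policy of least cost. We denote this cost by $\mathrm{OPT}$.
\end{problem}

\begin{problem}[Approximate Minimization]
Let $\alpha\geq 1$ and $\rho\in(0,1]$. Find an \emph{$(\alpha,\rho)$-approximation}, meaning a policy of cost at most $\alpha\cdot\mathrm{OPT}$ such that, at every step $t$,
\begin{align}\label{eq:chance}
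    \Pr\left(\sum_i r_i(s_i^{(t)},a_i^{(t)})\geq R\right)\geq\rho.
\end{align}
\end{problem}

As specified in \cite{WH24}, the probability in \eqref{eq:chance} is over the randomness of the rewards alone, so the inequality must hold in every joint state that the policy can reach. When rewards are deterministic, this probability is zero or one, and hence \emph{every $(\alpha,\rho)$-approximation is feasible}.

A policy can be exponentially large when written as a table. Like the reduction in \cite{WH24}, ours read only the action that the policy takes in the first step. They therefore apply to any representation from which this action can be computed in polynomial time.

\begin{theorem}[{\cite[Theorem 5]{WH24}}]\label{thm:main}
For every fixed $\alpha\geq 1$ and $\rho\in(0,1]$, it is PSPACE-hard to find an $(\alpha,\rho)$-approximation, even on instances with binary costs.
\end{theorem}

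We prove the theorem for every fixed $\beta\in(0,1)$, with $R=1$ and deterministic rewards in $\{0,1\}$.

\begin{proof}[Proof Outline]
The variables of a quantified formula receive their values in order. The agent sets the existential ones and coin flips set the universal ones. Each clause then gets one time step, in which the variables that satisfy it pay a reward. The threshold can be met for free exactly when the formula is true. Otherwise the agent must buy a backup source of reward, which is on sale only in the first step.
\end{proof}

\section{Proof of PSPACE-hardness}\label{sec:proof}

We reduce from the textbook PSPACE-complete problem \cite{SM73,Sto76}: decide the truth of
\[
    \Phi = Q_1x_1\cdots Q_nx_n\;(K_1\land\cdots\land K_m),
\]
where $n\geq1$, each $Q_i\in\{\exists,\forall\}$, and each clause $K_j$ is a disjunction of literals in the Boolean variables $x_1,\ldots,x_n$. Recall that $\Phi$ is true exactly when each existential variable can be chosen as a function of the earlier universal variables so that all the clauses always hold.

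\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $\Phi$, we set $R=1$ and build $n+1$ MDPs in polynomial time.

\medskip\noindent\textbf{Variable MDPs.}
MDP $i\in[n]$ is free to play. Its state is a pair $(t,b_i)\in[n+m+1]\times\{0,1\}$, initially $(1,0)$. The clock $t$ increases by one in each step until it reaches $n+m+1$, where it stays. The bit $b_i$ changes only in the transition out of $t=i$. There it becomes the action just taken on MDP $i$ if $Q_i=\exists$, and a fair coin flip if $Q_i=\forall$. Under either action, the reward is
\[
    \begin{cases}
        0 & \text{if $t=n+j$ for some $j\in[m]$ and setting $x_i=b_i$ makes no literal of $K_j$ true,}\\
        1 & \text{otherwise.}
    \end{cases}
\]
At step $n+j$, some variable MDP pays if and only if $(b_1,\ldots,b_n)$ satisfies $K_j$. At all other steps, they all pay. So the variable MDPs meet the threshold at every step if and only if their final bits satisfy every clause.

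\medskip\noindent\textbf{Backup MDP.}
The backup costs $1$ to play. Its first action moves it from its initial state to one of two absorbing states. If it is played at step $1$, it pays reward $1$ at that step and at every later step, whatever the later actions are. Otherwise it never pays. Playing it at step $1$ is feasible, so $\mathrm{OPT}$ is defined.

\medskip\noindent\textbf{Correctness.}
The instance has two properties.
\begin{enumerate}
    \item[(a)] \emph{If $\Phi$ is true, then some feasible policy never plays the backup.}

    Take functions witnessing that $\Phi$ is true. At each step $i$ with $Q_i=\exists$, play MDP $i$ if they prescribe $x_i=1$, and play nothing else. This is a policy because the clock and the earlier bits are part of the joint state. The final bits satisfy every clause for every outcome of the coins.

    \item[(b)] \emph{If some feasible policy does not play the backup at step $1$, then $\Phi$ is true.}

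    The backup never pays, and every outcome of the coins has positive probability. So the final bits satisfy every clause for every outcome. Each existential bit $b_i$ is a function of the coins flipped before step $i$, and these functions witness that $\Phi$ is true.
\end{enumerate}
Now let $\pi$ be any $(\alpha,\rho)$-approximation. If $\Phi$ is true, then $\mathrm{OPT}=0$ by (a), so $\pi$ has cost $0$ and does not play the backup at step $1$. If $\Phi$ is false, then $\pi$, being feasible, plays the backup at step $1$ by (b). The first action of $\pi$ therefore decides $\Phi$.
\end{proof}

\section{Deterministic Transitions and Unit Costs}

The proof above uses random transitions, together with the requirement of \cite{WH24} that \eqref{eq:chance} hold in every reachable state. Neither is essential. In a fully deterministic instance a policy has a single trajectory, so the next theorem also holds if the probability in \eqref{eq:chance} is taken over the transitions as well.

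\begin{theorem}\label{thm:deterministic}
For every fixed $\beta\in(0,1)$, Theorem \ref{thm:main} holds on instances with $R=1$, deterministic rewards in $\{0,1\}$, and deterministic transitions.
\end{theorem}

\begin{proof}[Proof Outline]
There is one MDP for each fact of the form ``cell $i$ holds letter $\sigma$'' about a Turing machine, and playing the MDP asserts the fact. Each time step checks one clause: if certain facts were asserted in the last round, then their consequence is asserted now. An agent without the backup must thus assert every true fact, and it misses the threshold if one of them says that the machine rejects.
\end{proof}

Both reductions use MDPs that are free to play. Delaying them by a constant number of steps makes them cheap enough even at unit cost.

\begin{corollary}\label{coro:unit}
For every fixed $\beta\in(0,1)$, Theorems \ref{thm:main} and \ref{thm:deterministic} hold with unit costs.
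\end{corollary}

Complete proofs of both statements are in the appendix. Section \ref{sec:proof} does not depend on them.

\section{Conclusion}

The minimization problem is hard because its reward constraint can check a different clause in every time step. Used directly, this fact gives PSPACE-hardness from MDPs that store a clock and one bit, or a clock and two bits when transitions must be deterministic. The hardness does not depend on negative rewards, free actions, or a discount factor close to one.

\appendix

\section{Proof of PSPACE-hardness with Deterministic Transitions}

\begin{proof}[Proof of Theorem \ref{thm:deterministic}]
Let $L$ be a language in PSPACE. Let $M$ be a deterministic one-tape machine that decides $L$ and, on input $x$, stays within cells $1,\ldots,n$, where $n$ is polynomial in $|x|$. We let a halting configuration repeat forever.

\medskip\noindent\textbf{Facts and rules.}
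Write a configuration as a word of length $n$ over a fixed alphabet $\Delta$. The letter in a cell records its tape symbol and, if the head is there, the state of $M$. A \emph{fact} is a pair $(i,\sigma)\in[n]\times\Delta$, and it is \emph{rejecting} if $\sigma$ records the reject state. Let $C_k$ be the set of $n$ facts that describe the configuration after $k$ moves on input $x$. Then $x\in L$ if and only if none of $C_1,C_2,\ldots$ contains a rejecting fact.

The next letter in a cell is determined by the current letters in that cell and its at most two neighbors. For each cell and each choice of these letters, write a rule $P\to v$, where $P$ is the set of chosen facts and $v$ is the resulting fact about the cell. (For a choice that cannot occur, use any resulting letter.) List the rules as $P_j\to v_j$ for $j\in[m]$, where $m\leq n|\Delta|^3$. For every $k\geq0$,
\begin{align}\label{eq:next}
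    C_{k+1}=\{v_j : P_j\subseteq C_k\}.
\end{align}

\noindent\textbf{The instance.}
Set $R=1$. Take the backup MDP of Section \ref{sec:proof}, and add one MDP for each fact $v$, free to play. Time is divided into rounds of $m$ steps. MDP $v$ stores the position $j\in[m]$ in the round, a bit $p$ saying whether it was played in the previous round, and a bit $q$ saying whether it has been played in this round. It starts with $j=1$ and $q=0$, and with $p=1$ exactly when $v\in C_0$. Action $a$ moves it from $(j,p,q)$ to $(j+1,p,q\lor a)$ if $j<m$, and to $(1,q\lor a,0)$ if $j=m$. Its reward is
\[
    \begin{cases}
        1 & \text{if $v\in P_j$ and $p=0$,}\\
        1 & \text{if $v=v_j$, $v$ is not rejecting, and $a=1$,}\\
        0 & \text{otherwise.}
    \end{cases}
\]
The instance is deterministic and can be built in polynomial time.

Let $A_0=C_0$, and for $k\geq1$ let $A_k$ be the set of facts played in round $k$. At step $j$ of round $k+1$, the fact MDPs meet the threshold if and only if
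\begin{align}\label{eq:rule}
    P_j\subseteq A_k \implies \text{$v_j$ is not rejecting and is played at this step.}
\end{align}

\noindent\textbf{Correctness.}
We check the same two properties as before.
\begin{enumerate}
    \item[(a)] \emph{If $x\in L$, then some feasible policy never plays the backup.}

    At step $j$ of round $k+1$, play $v_j$ if $P_j\subseteq A_k$, and play nothing else. This is a policy because the joint state records $j$ and $A_k$. By \eqref{eq:next} and induction, $A_k=C_k$ for all $k$. So no played fact is rejecting, and \eqref{eq:rule} always holds.

    \item[(b)] \emph{If some feasible policy does not play the backup at step $1$, then $x\in L$.}

    Such a policy always satisfies \eqref{eq:rule}. Suppose $C_k\subseteq A_k$, as is the case for $k=0$. By \eqref{eq:next}, each fact in $C_{k+1}$ is some $v_j$ with $P_j\subseteq C_k\subseteq A_k$. By \eqref{eq:rule}, it is not rejecting and it belongs to $A_{k+1}$. By induction, none of $C_1,C_2,\ldots$ contains a rejecting fact.
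\end{enumerate}
If $x\in L$, then $\mathrm{OPT}=0$ by (a), so no $(\alpha,\rho)$-approximation plays the backup at step $1$. If $x\notin L$, then every one does by (b).
\end{proof}

\section{Proof of Corollary}

\begin{proof}[Proof of Corollary \ref{coro:unit}]
Fix an integer $D\geq 1$ with $\alpha\beta^D/(1-\beta)<1$. In either construction, make every MDP cost $1$ to play. Let each MDP other than the backup begin with a path of $D$ new states, on which it ignores the action and pays reward $1$. The proof of (b) is unchanged apart from the shift in time.

On a yes-instance, the policy from (a), delayed by $D$ steps, is still feasible. It plays nothing in the first $D$ steps and at most one MDP in each later step, so $\mathrm{OPT}\leq\beta^D/(1-\beta)$. Every $(\alpha,\rho)$-approximation then costs less than $1$ and cannot play the backup at step $1$. On a no-instance, it must do so by (b).
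\end{proof}

\end{document}
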